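# LEARNING FROM A CORRECTABLE LEDGER: THE MINIMAX PRICE OF UNANNOUNCED REVISIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A delayed outcome is visibly missing, but an outcome that will later be overturned looks like any other. We determine what this costs in full-information prediction with expert advice, with outcomes in $[0,1]$ and squared loss. Past outcomes appear on a ledger that may be rewritten at any time. We assume only that, at each moment, at most $N(r)$ entries are wrong by more than $r$. For $n\ge2$ sources and $T\ge\log_2n$ rounds, the minimax regret is, up to universal constants,

$$\log n\cdot\Big(\int_0^1\sqrt{\min\{1+N(r),\,T/\log n\}}\,dr\Big)^2 .$$

Regret therefore stays bounded as $T$ grows exactly when $\sqrt N$ is integrable, however many corrections occur. One deterministic algorithm attains the rate without knowing $N$. In contrast, constant-rate Hedge with exact correction replay can suffer $\Omega(T^{1/3})$ regret under every tuning, even with one wrong entry at a time. When $\sqrt N$ is integrable, our algorithm also bounds the total damage that any number of Sybil sources can cause relative to an audit-only forecast. The constants are large, and we make no running-time claim.

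## 1 INTRODUCTION

A platform credits a source for an accurate report and relies on that credit for a month. Then an appeal overturns the outcome. The platform can recompute the credit, but it cannot retake the month's decisions. Meanwhile, other entries have become wrong.

FARR-SC (Anonymous, 2027) brings this problem into AI-agent reputation. It grants influence in return for validated work and handles appeals by replaying corrected outcomes through a Hedge selector. Its analysis bounds strategic influence in each round, but leaves cumulative influence open. Its regret bound also contains the total mass of all corrections, which grows linearly on a platform that hears appeals at a steady rate. The question is whether an error that has been repaired must still be paid for.

We show that only the *standing* error of the ledger matters, and we find its price up to a constant factor. If at most $\sigma$ entries are wrong at once, the optimal squared-loss regret over long horizons is $\Theta((1+\sigma)\log n)$. Suppose instead that an entry of age $A$ is wrong by at most $A^{-\beta}$. Then regret is bounded for $\beta>1/2$, grows as $\log^2T$ at $\beta=1/2$, and is polynomial below that threshold.

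The usual reduction for delays runs copies of a learner and uses each copy only when its last outcome is settled. That is unavailable here, because nothing tells the learner which entries are settled. Exact replay also fails, as we prove. Our algorithm, *Least-Favorable Replay* (LFR), scores each source on a worst-case, entropy-regularized history compatible with the revisions seen so far. The main tool is a pathwise variance inequality for outcomes that may never be observed exactly.

## 2 PROBLEM FORMULATION

There are countably many sources, with prior weights $\omega_j>0$ and $\sum_j\omega_j\le1$. Round $t$ proceeds as follows.

1. The learner reads the ledger $c_t=(c_{t,s})_{s<t}\in[0,1]^{t-1}$.
2. A finite nonempty set $J_t$ of sources submits reports $x_{j,t}\in[0,1]$.
3. The learner predicts $z_t\in[0,1]$.

Round $t$ has a true outcome $y_t\in[0,1]$, which need never appear on the ledger. Regret against source $j$ is measured on true outcomes:

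$$\mathrm{Reg}_T(j)=\sum_{t\le T:\ j\in J_t}\big[(z_t-y_t)^2-(x_{j,t}-y_t)^2\big].$$

**Assumption 1** (Standing error profile)**.** *For a nonincreasing function $N:(0,1)\to[0,\infty]$,*

$$\#\{s<t:\ |c_{t,s}-y_s|>r\}\le N(r)\qquad\text{for all }t\le T,\ r\in(0,1).$$

Entries may be revised any number of times, and a correct entry may become wrong again. A pending outcome is represented by any placeholder. The model thus includes delays, permanent corruption, appeals, and gradual refinement.

For $m\in\mathbb N\cup\{\infty\}$, define the *revision complexity*

$$\Gamma_m=\Big(\int_0^1\sqrt{\min\{1+N(r),m\}}\,dr\Big)^2\in[1,m],\qquad \Gamma=\Gamma_\infty .$$

Let $\mathrm{Reg}^\star(T,n,N)$ be the minimax value of $\mathbb E\max_j\mathrm{Reg}_T(j)$ when $n$ sources report in every round. In this definition the learner may randomize and knows $T,n,N$. The instance is fixed in advance and satisfies Assumption 1.

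In the *decision version*, source $j$ recommends an action with a known 1-Lipschitz loss $f_{j,t}:[0,1]\to[0,1]$. The learner chooses a distribution $p_t$ on $J_t$ and pays $\sum_jp_{j,t}f_{j,t}(y_t)$. Regret is defined in the same way.

## 3 LEAST-FAVORABLE REPLAY

LFR takes the prior and a memory length $m\in\mathbb N\cup\{\infty\}$. Put $\varepsilon_i=2^{-i}$ and $\alpha=1/1200$.

**Revision budgets.** Split time into *segments* of $m$ rounds, and let $o(t)$ be the first round of the segment containing $t$. For $i\ge1$, define the pseudometric

$$d_i^{\,t}(v,v')=\Big(\sum_{s=o(t)}^{t-1}\min\{1,|v_s-v'_s|/\varepsilon_i\}^4\Big)^{1/4}.$$

Let $R_{i,t}$ be the maximum of $1$ and all values $d_i^{\,a}(c_a,c_b)$ with $a\le b\le t$ and $o(a)=o(b)$. It measures the revisions observed at scale $\varepsilon_i$. Set

$$Q_{i,t}=\sum_{l=1}^{i+1}(6R_{l,t})^4,\quad \lambda_{i,t}=\varepsilon_i\sqrt{Q_{i,t}},\quad \Lambda_t=\sum_{i\ge1}\lambda_{i,t},\quad B_t=301\Lambda_t^2 .$$

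These quantities are finite, nondecreasing in $t$, and known before prediction $t$. Also $\Lambda_t\ge1$.

**Epochs and credit.** An *epoch* is a maximal run of rounds on which $B=4^{\lceil\log_4B_t\rceil}$ is constant. Within it, put $K=12B/\alpha$ and $\eta=1/(8K)$. Every source starts each epoch with credit $Z_j=\omega_j$ and opens a *block* of consecutive rounds. Different sources may close their blocks at different times.

**Gains.** After predicting, LFR records for each reporting source a gain function and a scale,

$$g_{j,t}(y)=\tfrac12(x_{j,t}-z_t)(y-z_t),\qquad \rho_{j,t}=|x_{j,t}-z_t|.$$

Both are zero for a silent source. Now fix a source and suppress $j$. Put $u_t=\eta\rho_t$ and $v_t(y)=\frac12+g_t(y)/\rho_t$, with $v_t\equiv\frac12$ if $\rho_t=0$. The *score* $v_t$ is a 1-Lipschitz map from $[0,1]$ to $[0,1]$.

**Least-favorable history.** Suppose the source's current block began in round $a$. Let $\mathcal K_t$ be the set of tuples $\mu=(\mu_s)_{a\le s<t}$ of probability measures on $[0,1]$ such that

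$$\sum_{a\le s<b}\mu_s\{v:\ |v-v_s(c_{b,s})|>\varepsilon_i\}\le Q_{i,b}\qquad(a\le b\le t,\ i\ge1).$$

These are the beliefs about past scores that are compatible with every ledger seen during the block.

For a measure $\nu$, define a distribution $\phi_i(\nu)$ on $\mathbb Z_8$ as follows. Draw $v\sim\nu$, round $v/\varepsilon_i$ without bias to its floor or ceiling, and reduce modulo 8. Write $\mathrm{Ent}$ for Shannon entropy in nats and $\bar\nu$ for the mean of $\nu$. Define

$$H_t(\nu)=144\Lambda_t\sum_{i\ge1}\lambda_{i,t}\mathrm{Ent}(\phi_i(\nu)),\quad X_t(\mu)=\sum_{a\le s<t}u_s(\bar\mu_s-\tfrac12),\quad V_t=\sum_{a\le s<t}u_s^2,$$

$$G_t(\mu)=X_t(\mu)^2-2\sum_{a\le s<t}\widehat X_su_s(\bar\mu_s-\tfrac12)+\sum_{a\le s<t}u_s^2H_t(\mu_s).$$

LFR sets $\widehat X_t=X_t(\mu^*)$ for a maximizer $\mu^*$ of $G_t$ on $\mathcal K_t$. In particular, $\widehat X_a=0$.

**Prediction and credit update.** LFR predicts the weighted average

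$$z_t=\sum_{j\in J_t}p_{j,t}x_{j,t},\qquad p_{j,t}\propto w_{j,t}=Z_j(1+2\widehat X_{j,t}).$$

A block closes after round $t$ if $|\widehat X_t|\ge1/5$, if $V_{t+1}\ge\alpha^2/B$, or if the segment or epoch ends. Credit is then updated by

$$Z\leftarrow Z\,(1+\widehat X_t+\widehat X_t^2-5\alpha),$$

and a new block opens. Appendix A shows that the maximizer exists and that all weights are positive.

**Why entropy helps.** Consider binary scores with at most $\sigma$ wrong entries. Compatible probabilities $q_s$ satisfy $\sum_sq_s(1-q_s)\le\sigma$. For any direction $d$, Cauchy–Schwarz gives

$$\Big(\sum_su_sd_s\Big)^2\le\sigma\sum_s\frac{u_s^2d_s^2}{q_s(1-q_s)}.$$

An entropy term of size $O(\sigma V_t)$ therefore outweighs the convexity of $X_t^2$, wherever the wrong entries lie. The digits $\phi_i$ extend this argument to all error scales.

## 4 THEORY

Throughout, $C$ denotes a universal constant. Appendix A contains the proofs.

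**Theorem 1** (Minimax price of revisions)**.** *Let $n\ge2$, $k=\lfloor\log_2n\rfloor$, $T\ge k$, and $m=\lfloor T/k\rfloor$. For every profile $N$,*

$$\frac{k\,\Gamma_m}{4\pi^2}\le\mathrm{Reg}^\star(T,n,N)\le Ck\,\Gamma_m .$$

*In particular, $\sup_T\mathrm{Reg}^\star(T,n,N)<\infty$ if and only if $\int_0^1\sqrt{N(r)}\,dr<\infty$. The lower bound holds even if only entries of age at most $N(r)$ may be wrong by more than $r$.*

By the last statement, the freedom to place errors anywhere in the past and to move them costs only a constant factor. The upper bound comes from a guarantee that holds on every sequence, and hence also against adaptive attackers.

**Theorem 2** (Adaptation to an unknown profile)**.** *For every $m$, every horizon $T$, every source $j$, and every profile $N$ satisfying Assumption 1, LFR has*

$$\mathrm{Reg}_T(j)\le C\,\Gamma_m\Big(\ln\frac1{\omega_j}+1+\frac Tm\Big).$$

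*With $m=\infty$, it uses neither $T$ nor $N$ and has regret at most $C\Gamma(1+\ln(1/\omega_j))$.*

**Corollary 1** (Total strategic damage)**.** *Suppose Assumption 1 holds with $\Gamma<\infty$, and take $m=\infty$.*

*(a) Let source $0$ be an audit that always reports, and number the other sources in order of registration. With a suitable fixed prior, LFR's cumulative squared loss never exceeds the audit's by more than $C\Gamma$, whatever the number and behavior of the other sources. Its regret against source $j$ is simultaneously at most $C\Gamma\ln(2+j)$.*

*(b) Fix $M$ sources and any deterministic forecasting policy. There is a forecaster with the following property for every set $S$ of $b\ge1$ sources. Its cumulative squared loss exceeds that of the policy, replayed on the same ledgers with the reports of $S$ deleted, by at most $C\Gamma\,b\ln(eM/b)$.*

Part (b) allows the policy to have arbitrary gates, memory, and calibration. It is consistent with the linear strategic-mass lower bound of Anonymous (2027), which uses fresh source contexts in every round.

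**Theorem 3** (Platform decisions)**.** *With $n,k,T,m$ as in Theorem 1, the minimax regret of the decision version lies between $k\sqrt{m\Gamma_m}/(2\pi)$ and $Ck\sqrt{m\Gamma_m}$. It is thus $\Theta(\sqrt{\Gamma_mT\log n})$. The upper bound needs no knowledge of $N$.*

The last result shows why recomputing the weights does not suffice. *Replay Hedge* with rate $\eta>0$ averages the reports with weights proportional to $\exp(-\eta\sum_{s<t}(x_{j,s}-c_{t,s})^2)$. This is the form of the FARR-SC selector with equal priors, full support, unit confidences, and its rate floor active.

**Proposition 1** (Exact replay is insufficient)**.** *Let $A=\lceil1/\eta\rceil$. For every $T$, there is an instance with two sources, binary outcomes, and at most one wrong entry at any time on which Replay Hedge has regret at least*

$$\max\Big\{\frac14\Big\lfloor\frac{T}{64A^2}\Big\rfloor,\ \frac{\min\{T,A\}}{16}\Big\}\ge\frac{T^{1/3}}{128}.$$

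For fixed $\eta$ this is linear in $T$. LFR with a uniform prior and $m=\infty$ has bounded regret on the same instances.

## 5 REGIMES

Table 1 evaluates the integral in Theorem 1.

*Table 1: Minimax squared-loss regret up to constant factors, with $k$ and $m$ as in Theorem 1. Constants in the last three rows may depend on $\beta$.*

| Example ledger | Profile $N(r)$ | Minimax regret |
|---|---|---|
| At most $\sigma$ wrong entries | $\sigma$ | $\min\{(1+\sigma)k,\ T\}$ |
| Error $e^{-A/D}$ at age $A$ | $D\ln(1/r)$ | $\min\{(1+D)k,\ T\}$ |
| Error $A^{-\beta}$, $\beta>1/2$ | $r^{-1/\beta}$ | $k$ |
| Error $A^{-1/2}$ | $r^{-2}$ | $k\log^2(2m)$ |
| Error $A^{-\beta}$, $0<\beta<1/2$ | $r^{-1/\beta}$ | $T^{1-2\beta}k^{2\beta}$ |

**Total error can diverge.** At $\beta=3/4$, the summed absolute error on ledger $t$ can grow as $t^{1/4}$. In the worst case, the exponential-weights bound of Bar-On & Mansour (2024) is then of order $T^{5/8}\sqrt{\log n}$. The minimax rates are $\log n$ for squared loss and $\sqrt{T\log n}$ for decisions.

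## 6 RELATED WORK

Evolving observations (Bar-On & Mansour, 2024) is the closest model. It allows past loss vectors to be overwritten and also covers bandit feedback. Its full-information bound is $O(\sqrt{(T+D)\log n})$, where $D$ sums the error in cumulative losses over all rounds. Those authors ask whether their bounds can be improved when errors are small. Theorems 1 and 3 give the optimal improvement for scalar outcomes under a standing profile. Van der Hoeven et al. (2022) obtain fast rates under corruption and pay the sum of all squared corruptions. The last step in our proof of Theorem 2 is their absorption of errors by curvature. Kim et al. (2026) study forecast combination under revisions, with a regret bound for the outcome version that the learner observes. Discounted future sums are a structured case of gradually revealed targets (Schapire & Warmuth, 1996; Forster & Warmuth, 2003).

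With an exact ledger, $O(\log n)$ regret is classical (Vovk, 1990). Running copies extends it to visible delays (Weinberger & Ordentlich, 2002; Joulani et al., 2013). Qiu et al. (2025) and Ryabchenko et al. (2026) give refined delayed bounds. These methods treat feedback as correct once it arrives. The influence limiter (Resnick & Sami, 2007) introduced staked reputation as a way to bound cumulative damage when labels are reliable.

Our conservation of credit follows second-order expert algorithms (Gaillard et al., 2014; Koolen & van Erven, 2015). Deterministic counterparts of martingale inequalities are developed by Rakhlin & Sridharan (2017). The threshold $\beta=1/2$ parallels the mixingale condition of McLeish (1975) and the projective condition of Maxwell & Woodroofe (2000), in which dependence decays with lag. The multiscale weighting is in the style of Dudley's chaining. The entropy estimate in Lemma 4 is standard (Topsøe, 2000).

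## 7 LIMITATIONS

*Computation.* LFR solves a concave maximization over measures for each source and round. We give no running-time bound or experiments, and the constants are far from practical. Corollary 1(b) aggregates $2^M$ replays.

*Feedback.* The results assume full information and a profile that holds in every round. If the learner's actions affect later outcomes or reports, all comparisons refer to the realized sequence.

*Scope.* Optimality holds for each profile, not for each individual ledger sequence. The horizon-free guarantees concern squared loss, since Theorem 3 rules them out for general decision regret. Proposition 1 concerns a selector rule and not the complete FARR-SC system.

## 8 CONCLUSION

One integral of the standing error profile determines the minimax cost of unannounced corrections, for both squared-loss forecasts and Lipschitz decisions. When it is finite, a platform can hear appeals indefinitely and still keep its squared-loss regret bounded.

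## REFERENCES

Anonymous. Robust AI-agent reputation via delayed-validation online learning. Under review, ICLR, 2027.

Y. Bar-On and Y. Mansour. Non-stochastic bandits with evolving observations. arXiv:2405.16843, 2024.

J. Forster and M. K. Warmuth. Relative loss bounds for temporal-difference learning. *Machine Learning*, 2003.

P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. *COLT*, 2014.

P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.

M. Kim, H. Byun, Y. Lee, and B. Jang. Downside-controlled online forecast combination under delayed and revised outcomes. arXiv:2609.29096, 2026.

W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.

M. Maxwell and M. Woodroofe. Central limit theorems for additive functionals of Markov chains. *Annals of Probability*, 2000.

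D. L. McLeish. A maximal inequality and dependent strong laws. *Annals of Probability*, 1975.

H. Qiu, E. Esposito, and M. Zhang. Exploiting curvature in online convex optimization with delayed feedback. *ICML*, 2025.

A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*, 2017.

P. Resnick and R. Sami. The influence limiter: Provably manipulation-resistant recommender systems. *RecSys*, 2007.

A. Ryabchenko, I. Attias, and D. M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.

R. E. Schapire and M. K. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning*, 1996.

F. Topsøe. Some inequalities for information divergence and related measures of discrimination. *IEEE Transactions on Information Theory*, 2000.

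D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi. A regret-variance trade-off in online learning. arXiv:2206.02656, 2022.

V. Vovk. Aggregating strategies. *COLT*, 1990.

M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002.

## A THEORY DETAILS

Fix $T$ and truncate the last segment, epoch, and blocks at $T$. This does not affect any prediction. We may assume $\Gamma_m<\infty$. Put

$$n_i=\min\{1+N(\varepsilon_i),m\},\qquad S=\sum_{i\ge1}\varepsilon_i\sqrt{n_i}.$$

The integrand defining $\Gamma_m$ is nonincreasing. Comparing the $i$th term of $S$ with the integrals over $[\varepsilon_i,2\varepsilon_i]$ and $[\varepsilon_i/2,\varepsilon_i]$ gives

$$\sqrt{\Gamma_m}\le S\le2\sqrt{\Gamma_m}.\tag{1}$$

### A.1 A SURROGATE HISTORY

The budgets use only revisions seen so far, so the true outcomes may violate them. We construct a nearby sequence that respects them all.

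**Lemma 1** (Surrogate outcomes)**.** *For any ledgers, there is $\tilde y\in[0,1]^T$ such that*

$$\#\{s\in[o(t),t):\ |\tilde y_s-c_{t,s}|>\varepsilon_i\}\le Q_{i,t}\qquad(t\le T,\ i\ge1).\tag{2}$$

*We may take $\tilde y_s=y_s$ in the last round of each segment.*

*Proof.* Fix a segment $[o,e]$ and a level $i$. Group its rounds by the value of $\lfloor\log_2R_{i,t}\rfloor$. The groups are intervals. Let their last rounds be $t_1<\dots<t_q=e$, and put $t_0=o$. Define $y^{(i)}_s=c_{t_l,s}$ for $t_{l-1}\le s<t_l$.

Let $D_l=d_i^{\,t_l}(y^{(i)},c_{t_l})$, so $D_1=0$. For $l\ge2$, the two sequences agree on $[t_{l-1},t_l)$. Hence

$$D_l=d_i^{\,t_{l-1}}(y^{(i)},c_{t_l})\le D_{l-1}+d_i^{\,t_{l-1}}(c_{t_{l-1}},c_{t_l})\le D_{l-1}+R_{i,t_l}.$$

Let $t$ lie in group $l$, with $2^\kappa\le R_{i,t}<2^{\kappa+1}$. Summing a geometric series gives $D_l\le4\cdot2^\kappa$. Therefore

$$d_i^{\,t}(y^{(i)},c_t)\le D_l+d_i^{\,t}(c_t,c_{t_l})\le 4\cdot2^\kappa+R_{i,t_l}\le6R_{i,t}.$$

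So $y^{(i)}$ and $c_t$ differ by more than $\varepsilon_i$ in at most $(6R_{i,t})^4$ positions of $[o,t)$.

It remains to combine the levels. For $o\le s<e$, let

$$E_{s,i}=\{y\in[0,1]:\ |y-y_s^{(l)}|\le\varepsilon_l\text{ for all }1\le l\le i\}.$$

These compact sets decrease in $i$, and $E_{s,1}\neq\emptyset$. Choose $\tilde y_s$ in all the nonempty ones. If $c_{t,s}\in E_{s,i+1}$, then $\tilde y_s\in E_{s,i+1}$ too, so $|\tilde y_s-c_{t,s}|\le2\varepsilon_{i+1}=\varepsilon_i$. At most $\sum_{l\le i+1}(6R_{l,t})^4=Q_{i,t}$ positions have $c_{t,s}\notin E_{s,i+1}$, which proves (2). The coordinate $\tilde y_e$ is unconstrained. □

**Lemma 2** (Size of the budgets)**.** *Under Assumption 1, $\Lambda_t\le2304\,S$ for all $t\le T$. On each segment, $\|y-\tilde y\|_2\le2305\,S$.*

*Proof.* Let $a\le b$ lie in one segment. Grouping errors by dyadic size gives

$$d_i^{\,a}(c_b,y)^4\le\sum_{l\ge0}16^{-l}n_{i+l+1}.$$

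The same bound holds for $c_a$. The triangle inequality and $n_i\ge1$ yield $R_{i,t}^2\le4\sum_{l\ge0}4^{-l}\sqrt{n_{i+l+1}}$. Thus

$$\sum_i\varepsilon_iR_{i,t}^2\le4\sum_{l\ge0}4^{-l}2^{l+1}S=16S,$$

$$\Lambda_t\le36\sum_i\varepsilon_i\sum_{l\le i+1}R_{l,t}^2\le144\sum_l\varepsilon_lR_{l,t}^2\le2304\,S.$$

Every $x\in[0,1]$ satisfies $x\le\sum_{i\ge1}\varepsilon_i\mathbf 1\{x>\varepsilon_i\}$. On a segment $[o,e]$, Minkowski's inequality over the coordinates $[o,e)$ therefore gives $\|y-c_e\|_2\le S$. By (2), it also gives $\|\tilde y-c_e\|_2\le\Lambda_e$. Finally, $\tilde y_e=y_e$. □

### A.2 ENTROPY CONTROLS THE MEAN

Write $\phi_i(x)$ for $\phi_i$ of the point mass at $x$, and $\phi_{i,q}$ for its coordinates.

**Lemma 3** (Digit expansion)**.** *For each $c\in[0,1]$, there are numbers $\psi_{i,q}$, for $i\ge1$ and $q\in\mathbb Z_8$, with $|\psi_{i,q}|\le6\varepsilon_i$ and the following properties. For all $x\in[0,1]$,*

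$$x-c=\sum_{i,q}\psi_{i,q}\phi_{i,q}(x),\qquad \sum_q\psi_{i,q}^2\phi_{i,q}(x)\le36\varepsilon_i^2\,\mathbf 1\{|x-c|>\varepsilon_i\}.$$

*Proof.* For $i\ge0$, let $\kappa=\lfloor c/\varepsilon_i\rfloor$ and $I_i=[(\kappa-1)\varepsilon_i,(\kappa+2)\varepsilon_i]$. Then

$$[c-\varepsilon_i,c+\varepsilon_i]\subseteq I_i\subseteq[c-2\varepsilon_i,c+2\varepsilon_i].$$

In particular, $I_i\subseteq I_{i-1}$ and $[0,1]\subseteq I_0$. Let $\tau_i$ be the continuous $4\varepsilon_i$-periodic function that equals $x-c$ on $I_i$ and is affine on the remaining quarter of the period. Then $|\tau_i|\le2\varepsilon_i$.

Put $\psi_i=\tau_{i-1}-\tau_i$. Telescoping gives $x-c=\sum_{i\ge1}\psi_i(x)$ on $[0,1]$. The function $\psi_i$ is bounded by $6\varepsilon_i$ and vanishes on $I_i$. It has period $8\varepsilon_i$ and is affine between consecutive points of $\varepsilon_i\mathbb Z$. Hence $\psi_i(x)=\sum_q\psi_{i,q}\phi_{i,q}(x)$ with $\psi_{i,q}=\psi_i(q\varepsilon_i)$.

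If $|x-c|\le\varepsilon_i$, then $x\in I_i$. The endpoints of $I_i$ are grid points, so every possible rounding of $x$ lies in $I_i$, where $\psi_i=0$. □

Now fix a source and a block starting at $a$. By (2) and the Lipschitz property of $v_s$, the tuple of point masses at $v_s(\tilde y_s)$ belongs to $\mathcal K_t$. The set $\mathcal K_t$ is convex. It is weakly compact because the mass of an open set is lower semicontinuous. The function $G_t$ is weakly continuous, so it has a maximizer. Since $144\ln8<300$ and each $\Lambda_t\lambda_{i,t}$ is nondecreasing in $t$,

$$0\le H_t\le300\Lambda_t^2,\qquad H_{t+1}-H_t\le B_{t+1}-B_t.\tag{3}$$

**Lemma 4** (Curvature)**.** *For $\mu\in\mathcal K_t$, let $\Delta=X_t(\mu)-\widehat X_t$. Then*

$$\Delta^2\le B_tV_t,\qquad G_t(\mu)\le\max_{\mathcal K_t}G_t-\Delta^2/2.$$

*Proof.* Drop the index $t$ from $\lambda$, $\Lambda$, and $Q$. Put $p_{s,i}=\phi_i(\mu_s)$ and $p^*_{s,i}=\phi_i(\mu_s^*)$, and let

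$$\mathrm{JS}_{s,i}=\mathrm{Ent}\Big(\frac{p_{s,i}+p_{s,i}^*}2\Big)-\frac{\mathrm{Ent}(p_{s,i})+\mathrm{Ent}(p^*_{s,i})}2 .$$

For $|\theta|\le1$, we have $\theta^2\le(1+\theta)\ln(1+\theta)+(1-\theta)\ln(1-\theta)\le2\ln2$. Apply this coordinatewise with $\theta=(p-p^*)/(p+p^*)$, omitting coordinates where both vanish. It gives

$$\frac14\sum_q\frac{(p_{s,i,q}-p^*_{s,i,q})^2}{p_{s,i,q}+p^*_{s,i,q}}\le\mathrm{JS}_{s,i}\le\ln2 .$$

Apply Lemma 3 with center $v_s(c_{t,s})$ to obtain coefficients $\psi_{s,i,q}$. Then

$$\Delta=\sum_{s,i,q}u_s\psi_{s,i,q}(p_{s,i,q}-p^*_{s,i,q}).$$

The constraints with $b=t$ in the definition of $\mathcal K_t$ give

$$\sum_{s,i,q}\frac{\psi_{s,i,q}^2(p_{s,i,q}+p^*_{s,i,q})}{\lambda_i}\le\sum_i\frac{72\varepsilon_i^2Q_i}{\lambda_i}=72\Lambda .$$

By Cauchy–Schwarz,

$$\Delta^2\le288\Lambda\sum_{s,i}u_s^2\lambda_i\mathrm{JS}_{s,i}.\tag{4}$$

The first claim follows because $288\ln2<301$. For the second, (4) gives

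$$G_t\Big(\frac{\mu+\mu^*}2\Big)-\frac{G_t(\mu)+G_t(\mu^*)}2=-\frac{\Delta^2}4+144\Lambda\sum_{s,i}u_s^2\lambda_i\mathrm{JS}_{s,i}\ge\frac{\Delta^2}4 .$$

The midpoint is feasible, so its value is at most $G_t(\mu^*)$. Rearranging completes the proof. □

### A.3 THE PATHWISE VARIANCE INEQUALITY

Let $\widetilde X_t=\eta\sum_{a\le s<t}g_s(\tilde y_s)$. This is the value of $X_t$ at the surrogate point masses.

**Lemma 5.** *For every round $t$ of the block,*

$$|\widetilde X_t-\widehat X_t|\le\sqrt{B_tV_t},\qquad \widetilde X_{t+1}^2\le2\eta\sum_{s=a}^t\widehat X_sg_s(\tilde y_s)+B_tV_{t+1}.$$

*Proof.* The first inequality is Lemma 4. For the second, we prove by induction that $\max_{\mathcal K_t}G_t\le B_tV_t$. Both sides vanish at $t=a$.

Take $\mu\in\mathcal K_t$ and any probability measure $\nu$ on $[0,1]$. Put $h=\bar\nu-\frac12$ and $\Delta=X_t(\mu)-\widehat X_t$. Let $G_t^+(\mu,\nu)$ be the expression for $G_{t+1}(\mu,\nu)$ with $H_t$ in place of $H_{t+1}$. Since $|h|\le1/2$, Lemma 4 and (3) give

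$$\begin{aligned}G_t^+(\mu,\nu)&=G_t(\mu)+2u_th\Delta+u_t^2h^2+u_t^2H_t(\nu)\\&\le B_tV_t-\Delta^2/2+u_t|\Delta|+(\tfrac14+300\Lambda_t^2)u_t^2\\&\le B_tV_t+(\tfrac34+300\Lambda_t^2)u_t^2\ \le\ B_tV_{t+1}.\end{aligned}\tag{5}$$

If the block continues, every element of $\mathcal K_{t+1}$ has the form $(\mu,\nu)$. By (3), replacing $H_t$ with $H_{t+1}$ adds at most $(B_{t+1}-B_t)V_{t+1}$. This completes the induction. Evaluating (5) at the surrogate point masses and using $H_t\ge0$ proves the second inequality. □

### A.4 CONSERVATION OF CREDIT

This subsection uses only $\eta\le\alpha/\sqrt B$, which also implies $\eta\le\alpha$. Call a block *forced* if it closes without meeting either numerical condition.

**Lemma 6** (One block)**.** *Throughout a block, $|\widehat X_t|<1/4$. Suppose the block is $[a,t]$ and changes the credit from $Z$ to $Z'$. Then*

$$Z'-Z\le\eta\sum_{s=a}^tw_sg_s(\tilde y_s),\qquad \ln\frac{Z'}Z\ge\widetilde X_{t+1}-KV_{t+1}-\mathbf 1\{\text{forced}\}.$$

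*Proof.* In each round $s$ of the block, $BV_s\le\alpha^2$. Lemma 5 gives $|\widetilde X_s-\widehat X_s|\le\alpha$. Also $|\widetilde X_{s+1}-\widetilde X_s|\le\alpha$. If $s>a$, then $|\widehat X_{s-1}|<1/5$, so

$$|\widehat X_s|,\ |\widetilde X_{s+1}|\le1/5+3\alpha<1/4.$$

This is immediate for $s=a$. The bound on $\widehat X_s$ involves only earlier predictions. By induction, all credits and weights are positive and LFR is well defined.

Write $x=\widehat X_t$, $X=\widetilde X_{t+1}$, and $V=V_{t+1}$. Then $|X-x|\le2\alpha$ and $BV\le2\alpha^2$. The map $x\mapsto x+x^2$ is $3/2$-Lipschitz on $[-1/4,1/4]$. Lemma 5 therefore gives

$$\eta\sum_sw_sg_s(\tilde y_s)\ge Z(X+X^2-BV)\ge Z(x+x^2-5\alpha)=Z'-Z.$$

The derivative of $\ln(1+x+x^2)-x$ is $x\cdot\frac{1-x}{1+x+x^2}$, and the fraction is at least $1/2$ for $|x|\le1/4$. Hence $\ln(1+x+x^2)\ge x+x^2/4$. Since $Z'/Z\ge1/2$,

$$\ln(Z'/Z)\ge x+x^2/4-10\alpha\ge X+x^2/4-12\alpha .$$

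If $|x|\ge1/5$, then $x^2/4\ge1/100=12\alpha$. If $V\ge\alpha^2/B$, then $12\alpha\le KV$. Otherwise the block is forced, and $12\alpha\le1$. □

The weighted average makes $\sum_jw_{j,t}g_{j,t}(y)=0$ for every $y$. Sum the first inequality of Lemma 6 over all sources and all blocks of an epoch. Only finitely many sources have nonzero gains, and the gains cancel. Total credit at the end of the epoch is therefore at most $\sum_j\omega_j\le1$, so each source's credit is at most 1.

Within an epoch, a source has at most one forced block per segment. There are at most $1+T/m$ segments. Put $L=\ln(1/\omega_j)+1+T/m$. Summing the second inequality of Lemma 6 over the blocks of source $j$ gives

$$\sum_{t\in\text{epoch}}g_{j,t}(\tilde y_t)\le K\eta\sum_{t\in\text{epoch}}\rho_{j,t}^2+\frac L\eta .\tag{6}$$

The values of $B$ in different epochs are distinct powers of 4, all at most $4B_T$. Lemma 2 and (1) imply

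$$\sum_{\text{epochs}}K\le C\Gamma_m,\qquad\sum_{\text{epochs}}\sqrt K\le C\sqrt{\Gamma_m}.\tag{7}$$

### A.5 UPPER BOUNDS

*Proof of Theorem 2.* In a round where $j$ reports, let $\delta=x_{j,t}-z_t$. The instantaneous regret is

$$2\delta(y_t-z_t)-\delta^2=4g_{j,t}(\tilde y_t)+2\delta(y_t-\tilde y_t)-\delta^2\le4g_{j,t}(\tilde y_t)-\frac{\rho_{j,t}^2}2+2(y_t-\tilde y_t)^2.$$

Since $4K\eta=1/2$, inequality (6) gives

$$\mathrm{Reg}_T(j)\le32L\sum_{\text{epochs}}K+2\sum_{t\le T}(y_t-\tilde y_t)^2.$$

The first term is at most $C\Gamma_mL$ by (7). The second is at most $C\Gamma_m(1+T/m)$ by Lemma 2 and (1). □

For the upper bound in Theorem 1, take $\omega_j=1/n$ and use $\ln n\le2k$ and $T/m\le2k$.

*Proof of Corollary 1.* For (a), take $\omega_0=1/2$ and $\omega_j=1/(2j(j+1))$ for $j\ge1$. For (b), create one virtual source for each subset of the $M$ sources. It reports the policy's output with that subset deleted. Give a subset of size $b$ the prior $2^{-b-1}/\binom Mb$, and use $\binom Mb\le(eM/b)^b$. Both claims now follow from Theorem 2. □

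*Proof of the upper bound in Theorem 3.* Run LFR with the uniform prior and play $p_t$. Use

$$g_{j,t}=\tfrac12\Big(\sum_lp_{l,t}f_{l,t}-f_{j,t}\Big),\qquad\rho_{j,t}=1,\qquad\eta=\min\Big\{\frac1{8K},\frac1{\sqrt{Km}}\Big\}.$$

The scores are again 1-Lipschitz maps into $[0,1]$, and $\sum_jw_{j,t}g_{j,t}\equiv0$. So (6) holds. Its right side is at most

$$T\sqrt{K/m}+L(8K+\sqrt{Km})\le CL\sqrt{Km},$$

because $T/m\le L$ and $K\le C\Gamma_m\le Cm$. By (7), regret on $\tilde y$ is at most $CL\sqrt{m\Gamma_m}$. Passing to $y$ adds at most $2\sum_t|y_t-\tilde y_t|$. By Lemma 2 and Cauchy–Schwarz, this is at most $C\sqrt{m\Gamma_m}$ per segment. There are at most $L\le5k$ segments, which proves the bound. □

### A.6 MATCHING LOWER BOUNDS

We construct outcomes that cannot be predicted one at a time but whose sum fluctuates by order $\sqrt{m\Gamma_m}$. Use $k$ independent segments of $m$ rounds. In any leftover rounds, let $y_t=1/2$ and keep the ledger exact. In those rounds all sources report $1/2$, or recommend the same action in the decision version.

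**Outcomes.** Number the rounds of a segment $1,\dots,m$. Draw independent standard Gaussians $\xi_1,\dots,\xi_{2m}$. Let $\ell_i=\lfloor n_i\rfloor$. Then $\ell_i$ is nondecreasing in $i$, and $n_i/2\le\ell_i\le m$. Define

$$W_{s,i}=\xi_s+\dots+\xi_{s+\ell_i-1},\qquad\gamma_s=\sum_{i\ge1}\frac{\varepsilon_i}2\,\mathrm{sign}(W_{s,i}),\qquad y_s=\tfrac12+\gamma_s\in[0,1].$$

**Ledger.** Earlier segments are shown exactly. Within the current segment, $c_{t,s}$ is $1/2$ plus the terms of $\gamma_s$ with $\ell_i\le t-s$.

No error exceeds $1/2$. Suppose $\varepsilon_{i+1}\le r<\varepsilon_i$ with $i\ge1$. An entry of age at least $\ell_i$ has error at most $\sum_{l>i}\varepsilon_l/2=\varepsilon_{i+1}\le r$. An error above $r$ therefore requires age at most $\ell_i-1\le N(\varepsilon_i)\le N(r)$. This verifies Assumption 1 and the age restriction in Theorem 1.

**The learner.** Within the segment, the ledgers up to round $t$ use only $\xi_1,\dots,\xi_{t-1}$. The reports below are deterministic. Thus $\gamma_t$ has mean zero and is independent of everything the learner has seen. Its expected squared loss in round $t$ is at least $\mathbb E\gamma_t^2$.

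**Fluctuations.** Let $\Xi=\sum_{s\le2m}\xi_s$. The correlation of $W_{s,i}$ and $\Xi$ is $\sqrt{\ell_i/(2m)}$. For centered jointly Gaussian variables with correlation $\theta\ge0$, Sheppard's formula states that the product of their signs has mean $\frac2\pi\arcsin\theta\ge\frac2\pi\theta$. With (1), this gives

$$\mathbb E\Big|\sum_s\gamma_s\Big|\ge\mathbb E\Big[\mathrm{sign}(\Xi)\sum_s\gamma_s\Big]\ge\frac m\pi\sum_i\varepsilon_i\sqrt{\frac{\ell_i}{2m}}\ge\frac{\sqrt{m\Gamma_m}}{2\pi}=mh,\tag{8}$$

where $h=\sqrt{\Gamma_m/m}/(2\pi)<1/2$.

**Sources.** Index $2^k$ sources by $\theta\in\{-1,1\}^k$, and let any remaining sources be duplicates. Source $\theta$ reports $\frac12+\theta_bh$ throughout segment $b$. The best source has the best sign in every segment. Its loss in one segment is

$$\sum_s\gamma_s^2-2h\Big|\sum_s\gamma_s\Big|+mh^2 .$$

By (8), expected regret is at least $kmh^2=k\Gamma_m/(4\pi^2)$. The random instance does not depend on the learner, so some fixed instance achieves this bound. This proves the lower bound in Theorem 1. The integrability criterion follows because $\Gamma_m\uparrow\Gamma$ by monotone convergence.

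For Theorem 3, give source $\theta$ the loss $f(y)=\frac12-\theta_b(y-\frac12)$ in segment $b$. The learner's expected loss is $m/2$ per segment, while the best source loses $m/2-|\sum_s\gamma_s|$. By (8), expected regret is at least $k\sqrt{m\Gamma_m}/(2\pi)$. □

### A.7 FAILURE OF EXACT REPLAY

*Proof of Proposition 1.* Let the two sources report $\frac12\pm h_t$. Write $e_t=2y_t-1\in\{-1,1\}$ and $P_t=\sum_{s<t}h_s(2c_{t,s}-1)$. Replay Hedge predicts $\frac12+h_t\theta_t$, where $\theta_t=\tanh(\eta P_t)$. Its loss is at least $\frac14-h_t\theta_te_t$. The sources lose $\frac14\mp h_te_t+h_t^2$.

Repeat the following cycle, which starts and ends at $P=0$.

1. Play one round with $h=1/2$ and $y=1$, but record the outcome as $0$. Now $P=-1/2$.
2. Play correctly recorded rounds with $h=1/(16A)$ and $y=1$ until $P=A$.
3. Correct the entry from step 1. Now $P=A+1$.
4. Play correctly recorded rounds with $h=1/(16A)$ and $y=0$ until $P=0$.

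A cycle has $1+32A^2+24A\le64A^2$ rounds. It satisfies $\sum h_te_t=0$ and $\sum h_t^2\le1/2$. In step 1, $\theta=0$. Since $\tanh$ is increasing, comparing steps 2 and 4 with integrals gives

$$\sum h_t\theta_te_t\le\int_{-1/2}^{A}\tanh(\eta x)\,dx-\int_0^{A+1}\tanh(\eta x)\,dx\le-\tanh(\eta A)\le-\tanh1<-\tfrac34 .$$

Each cycle therefore adds at least $1/4$ to the regret against both sources. Fill the remaining rounds with $h=0$. This gives the first term of the bound.

For the second term, use an exact ledger with $h_t=1/2$ and $y_t=1$. One source has zero loss. For $t\le A$, we have $\theta_t\le\eta(t-1)/2\le1/2$, so the learner loses at least $1/16$.

If $A\ge T^{1/3}/8$, the second term is at least $T^{1/3}/128$. Otherwise, the first is at least $\lfloor T^{1/3}\rfloor/4\ge T^{1/3}/8$. □
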